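\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\sd}{\mathsf{d}}

\begin{document}
\begin{frontmatter}
\title{Random Least-Residual Fast Block Kaczmarz Method for Solving\\ Gaussian Ridge Systems from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy nonlinear Kaczmarz methods give priority to the largest residuals. We show that far from the solution this can be the wrong priority. We consider $m$ consistent equations $\varphi(a_i^Tx/\|x\|)=b_i$ with Gaussian rows $a_i\in\R^n$, and make one change to the Random Greedy Fast Block Kaczmarz method: of the $\alpha$ sampled equations we keep the $\beta$ with the \emph{smallest} residuals. Let $\varphi$ be any nonconstant polynomial, or any continuous piecewise linear function without flat pieces. From a random start, the new method reaches any accuracy $\eps\ge e^{-n}$ in $O(\log(n/\eps))$ iterations with $m=O(n)$ equations, with probability as close to one as desired. This requires that $\alpha$ be proportional to $n$, that $\beta/\alpha$ and the relaxation parameter be small constants, and that $m/n$ be a large constant. In contrast, for an explicit piecewise linear $\varphi$ and every fixed ratio $\beta/\alpha\in(0,1)$, the greedy method stays almost orthogonal to the solution for exponentially many iterations, when $\alpha/n$ is large, $m\ge2\alpha$ and the relaxation parameter is small. The two results apply to a common system with common parameters.
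\end{abstract}

\begin{keyword}
Nonlinear Kaczmarz method, Random and greedy selection, Global convergence, Single-index model.
\end{keyword}
\end{frontmatter}

\section{Introduction}

We are concerned with large systems of nonlinear equations
\begin{equation}\label{eq:problem}
F(x)=0,\qquad F=(F_1,\dots,F_m)^T,\quad x\in\R^n.
\end{equation}
Nonlinear Kaczmarz methods \cite{WLBG22} use only some of the equations in each step. Much of their recent development concerns the choice of these equations, and the guiding principle has been to prefer large residuals \cite{ZL24,ZLT24,YY24,XY24}. The Random Greedy Fast Block Kaczmarz (RGFBK) method of Ding and Wang \cite{DW25} samples $\alpha$ equations uniformly and keeps the block $\mathcal I_k$ of the $\beta$ largest residuals. With the residual as weight vector, its pseudoinverse-free update is the relaxed projection
\begin{equation}\label{eq:update}
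x_{k+1}=x_k-\gamma\frac{\|F_{\mathcal I_k}(x_k)\|^2}{\|g_k\|^2}\,g_k,\qquad g_k=F'_{\mathcal I_k}(x_k)^TF_{\mathcal I_k}(x_k).
\end{equation}
The experiments in \cite{DW25} suggest that the selection rule affects not only the speed of such a method but also whether it converges.

The usual theory cannot describe this effect. It rests on the tangential cone condition, as do the recent analyses in \cite{DWZ26,BLXL26}. Imposed on a single equation on all of $\R^n$, this condition implies that $F_i(x)=F_i(y)$ if and only if $\nabla F_i(x)^T(x-y)=0$; compare \cite{HNS95}. The level sets of a nonconstant $F_i$ are then disjoint hyperplanes, so $F_i$ is a \emph{monotone} function of one linear form. It is natural to ask what happens without monotonicity. We study the Gaussian ridge systems
\begin{equation}\label{eq:ridge}
F_i(x)=\varphi\bigl(a_i^Tx/\|x\|\bigr)-\varphi(a_i^Tx_*),\qquad a_i\sim N(0,I_n),\quad \|x_*\|=1,
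\end{equation}
where the link $\varphi$ is known and the direction $x_*$ is sought. Real phase retrieval with known norm is the case $\varphi(u)=u^2$ or $|u|$.

These systems are also known as single-index models. For phase retrieval with a fresh equation at each step, the Kaczmarz method needs no special initialization \cite{TV23}. For general links, online gradient descent on the squared residual needs about $n^{j-1}$ equations if the first nonconstant Hermite component of $\varphi$ has degree $j\ge3$ \cite{BGJ21}. Spectral methods that first transform the right-hand side avoid this barrier, and need only a linear or nearly linear number of equations for polynomial links \cite{MM19,CM20,DPLB24}. Reusing batches \cite{DTA24,LOSW24} or changing the loss \cite{JMS24} can have a similar effect. In particular, \cite{LOSW24} attains small prediction error for every polynomial link, even an unknown one, from $n\,\mathrm{polylog}\,n$ equations. The closest result on exact recovery is \cite{KJW26}: for a truncated quadratic link, gradient descent from a small random start succeeds with $O(n)$ equations and $O(\log n)$ steps.

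In this paper we keep the update \eqref{eq:update} and reverse the selection. We prove two results.
\begin{itemize}
\item Keeping the $\beta$ \emph{smallest} residuals solves \eqref{eq:ridge} from a random start for every nonconstant polynomial link, and for every continuous piecewise linear link without flat pieces (Theorem \ref{thm:main}). The number of equations has the optimal order $n$, and the error decays geometrically after $O(\log n)$ steps. Here $\alpha$ is proportional to $n$, $\beta/\alpha$ and $\gamma$ are small constants, and $m/n$ is a large constant.
\item Keeping the $\beta$ \emph{largest} residuals can fail for $e^{cn}$ steps (Theorem \ref{thm:trap}). For one explicit link this happens at every fixed ratio $\beta/\alpha\in(0,1)$, if $\alpha/n$ is large, $m\ge2\alpha$ and $\gamma$ is small.
\end{itemize}
Discarding large residuals is an established defence against corrupted data \cite{Rou84,ZCL18,SWS20,HNRS22}, and it is known that selection by rank changes the objective being minimized \cite{KL20}. Our data are exact. The point here is that the small residuals supply a direction towards the solution when the full residual supplies none. To our knowledge, neither result was known.

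The paper is organized as follows. Section 2 presents the method and its convergence theory. Section 3 compares it with RGFBK, and Section 4 concludes.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $A$ for the matrix with rows $a_i^T$, and $P_V$ for the orthogonal projector onto a subspace $V$. The average over $N$ rows is denoted by $\Pp_N$. The standard normal density is $p$, and $H_j$ are the orthonormal Hermite polynomials. Positive constants $c,C$ may change from line to line and never depend on $n$. We put $X_*=\{\pm x_*\}$ if $\varphi$ is even and $X_*=\{x_*\}$ otherwise.

\section{The RLFBK method}

The Random Least-Residual Fast Block Kaczmarz (RLFBK) method is stated in Algorithm \ref{alg}. For \eqref{eq:ridge} the update \eqref{eq:update} commutes with positive scaling of $x_k$. The normalization in the algorithm therefore does not affect the directions of the iterates. At a kink, $\varphi'$ denotes the right derivative.

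\begin{algorithm}
\caption{Random Least-Residual Fast Block Kaczmarz Method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a unit vector $x_0$ and parameters $\alpha$, $\beta$, $\gamma$
\For{$k=0,1,2,\dots$}
\State Draw a uniformly random set $J_k$ of $\alpha$ distinct indices, independently of the past.
\State Let $\tau_k$ be the $\beta$th smallest of the numbers $|F_i(x_k)|$, $i\in J_k$.
\State Put $\mathcal I_k=\{i\in J_k:|F_i(x_k)|\le\tau_k\}$.
\State Compute $x_{k+1}$ from \eqref{eq:update}, with $x_{k+1}=x_k$ if $g_k=0$, and normalize it.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as}
The system has the form \eqref{eq:ridge}, and the following hold.
\begin{itemize}
\item[(i)] The link $\varphi$ is a nonconstant polynomial, or it is continuous and piecewise linear with finitely many pieces, all of nonzero slope.
\item[(ii)] The rows are independent and $x_*$ is fixed. Moreover $\alpha=\lceil Kn\rceil$ and $\beta=\lceil\theta\alpha\rceil$ with constants $K>0$ and $\theta\in(0,1)$.
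\end{itemize}
\end{assumption}

Besides standard bounds for the singular values of Gaussian matrices \cite{Ver18}, we use the following known facts.

\begin{pro}\label{pro}\mbox{}
\begin{itemize}
\item[(i)] \cite{GJ95} Consider a family of sets with $D$ real parameters. If membership is given by a bounded number of polynomial inequalities of bounded degree, the VC dimension is $O(D)$. If it is decided by $T$ arithmetic operations and comparisons, the VC dimension is $O(DT)$.
\item[(ii)] \cite[Theorems 2.6.7 and 2.14.1]{VW96} If a class of functions has envelope $G$ and subgraphs of VC dimension at most $D$, then $\E\sup_\psi|\Pp_N\psi-\E\psi|\le C\|G\|_{L^2}\sqrt{D/N}$ for i.i.d.\ data.
\item[(iii)] \cite{Tal95} A convex $L$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/4L^2}$.
\item[(iv)] \cite[Proposition A.1.9]{VW96} The expectation of a convex function of a sum of vectors sampled without replacement is at most its value for sampling with replacement.
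\item[(v)] \cite{NSV03} If $Q$ is a polynomial of degree $D$ in a Gaussian vector, then $\Pp(|Q|\ge(C\lambda)^Dt)\le\Pp(|Q|\ge t)^\lambda$ for $t>0$ and $\lambda\ge1$. (This follows from the version for convex bodies by projecting balls of growing dimension.)
\end{itemize}
\end{pro}

We first describe the mean motion of the method. For a unit vector $x$ and a row $a$, put
\[
s=x^Tx_*,\quad \delta=\sqrt{1-s^2},\quad e=\frac{x_*-sx}{\delta},\quad u=a^Tx,\quad \zeta=a^Te,\quad v=a^Tx_*=su+\delta\zeta .
\]
Thus $u$ and $\zeta$ are independent standard normal variables. The residual of this row is $F=\varphi(u)-\varphi(v)$, and its gradient is $\varphi'(u)Pa$ with $P=I-xx^T$. Let
\[
f=F/\delta,\qquad W=f\varphi'(u)\one_{\{|f|\le t\}}.
\]
At $s=1$ we take the almost sure limit $f=-\varphi'(u)\zeta$. If $t$ is bounded, then $|f|\le t$ forces $|u|\le C(1+|v|)$. On this event $|u|$, $|v|$, $|f|$ and $|W|$ are therefore bounded by a function $G(v)=C(1+|v|)^C\ge1$ that does not depend on $x$.

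For $s\in[-\frac12,1]$ the law of $|f|$ has no atoms and has support $[0,\infty)$. Its $\theta$-quantile $t(s)$ is hence positive and continuous, and $\max_st(s)\to0$ as $\theta\to0$. By dominated convergence,
\[
\sa=\E\bigl[f^2\one_{\{|f|\le t\}}\bigr],\qquad \sbb=\E[W^2],\qquad \sd=-\E[W\zeta]
\]
are continuous in $(s,t)$. We write $\sa(s),\sbb(s),\sd(s)$ for their values at $t=t(s)$. The first two are positive. Since $\E[WPa]=-\sd\,e$, the mean of $-g_k$ points towards $x_*$ exactly when $\sd(s)>0$.

To study this sign, define
\[
\Psi_\tau(y)=\tfrac12(\tau^2-y^2)_+,\qquad \Lambda(s,\tau)=\E\,\Psi_\tau(F),\qquad
Q_\tau(\psi)=\iint\Psi_\tau(\varphi(u)-\varphi(v))\psi(u)\psi(v)\,du\,dv .
\]
Write $u=sv+\delta\zeta'$ with $\zeta'$ independent of $v$, so that $\partial_su=(v-su)/\delta^2$. Differentiation and Mehler's formula give, for $|s|<1$,
\begin{equation}\label{eq:mehler}
\sd(s)=\partial_s\Lambda(s,\tau)\big|_{\tau=\delta t(s)},\qquad \Lambda(s,\tau)=\sum_{j\ge0}c_j(\tau)s^j,\qquad c_j(\tau)=Q_\tau(H_jp).
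\end{equation}
By Cram\'er's inequality $|H_j(u)|\le Ce^{u^2/4}$, we have $|c_j(\tau)|\le C\bar c(\tau)$ for all $j$, where $\bar c(\tau)=Q_\tau(e^{-u^2/4})$. The kernel $\Psi_\tau$ is not positive definite, so the signs of the $c_j$ require an argument.

\begin{lem}\label{le:coef}
Under Assumption \ref{as}(i) the following hold.
\begin{itemize}
\item[(i)] Each $c_j$ either vanishes identically or is positive for all small $\tau$. The second alternative holds for $c_2$, and for $c_1$ if $\varphi$ is not even.
\item[(ii)] There is $j_1\ge1$ such that $\bar c(2\tau)\le C\min\{c_0(\tau),c_{j_1}(\tau)\}$ for all small $\tau$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\psi$ be $H_jp$ or $e^{-u^2/4}$, and put $\Phi(\xi)=\int e^{i\xi\varphi(u)}\psi(u)\,du$. Fourier inversion gives
\[
Q_\tau(\psi)=\frac{\tau^3}{\pi}\int_0^\infty\widehat\Psi_1(\tau\xi)|\Phi(\xi)|^2\,d\xi,\qquad \widehat\Psi_1(\xi)=\frac{2(\sin\xi-\xi\cos\xi)}{\xi^3},\quad \widehat\Psi_1(0)=\frac23 .
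\]
If $\Phi$ is nonzero and square integrable, then $Q_\tau(\psi)/\tau^3$ has a positive limit. For piecewise linear $\varphi$, square integrability follows from Plancherel's theorem.

For a polynomial, stationary phase \cite[Chapter VIII]{Ste93} expands $\Phi$ in terms $e^{i\xi\varphi(u_a)}\xi^{-r/\ell_a}$, $r\ge1$. Here $u_a$ are the real critical points, and $\ell_a$ is the order of vanishing of $\varphi-\varphi(u_a)$ at $u_a$. If $\Phi\notin L^2$, it follows that $\Phi(\xi)=\xi^{-\kappa}T(\xi)+O(\xi^{-\kappa-c})$, where $0<\kappa\le\frac12$ and $T$ is a nonzero trigonometric sum. Let $\mu>0$ be the mean value of $|T|^2$. For $\kappa=\frac12$ we get $Q_\tau(\psi)\sim\frac{2\mu}{3\pi}\tau^3\log(1/\tau)$. For $\kappa<\frac12$, scaling and the Riemann--Lebesgue lemma give
\[
\frac{Q_\tau(\psi)}{\tau^{2+2\kappa}}\longrightarrow\frac\mu\pi\int_0^\infty\widehat\Psi_1(\xi)\xi^{-2\kappa}d\xi
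=\frac\mu\pi\,\Gamma(1-2\kappa)\sin(\pi\kappa)\int\Psi_1(y)|y|^{2\kappa-1}dy>0 .
\]
Hence $Q_\tau(\psi)>0$ for small $\tau$, unless the image of the measure $\psi\,du$ under $\varphi$ is zero.

The image of $H_2p\,du$ is nonzero, since $H_2>0$ on $\{|\varphi|>R\}$ for large $R$. Suppose that the image of $up(u)\,du$ is zero. If $\varphi$ is a polynomial, its degree is even, since otherwise $\{\varphi>R\}$ is a half-line. Then $\{|\varphi|>R\}=\R\setminus[u_-,u_+]$ for large $R$, and $p(u_+)=p(u_-)$. So $u_-=-u_+$ and $\varphi$ is even. If $\varphi$ is piecewise linear, the image has local density $\sum_a|\chi_a'|\chi_a\,p(\chi_a)$, where $\chi_a$ are the affine inverse branches. Exponentials of polynomials with nonconstant differences are linearly independent over the polynomials, and $\chi_a^2-\chi_b^2$ is constant only if $\chi_a=\pm\chi_b$. So the branches occur in opposite pairs, and again $\varphi$ is even. This proves (i).

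If $\varphi$ is piecewise linear or has no real critical point, then $\bar c$, $c_0$ and $c_2$ all have order $\tau^3$, and (ii) holds with $j_1=2$. Otherwise let $\ell=\max_a\ell_a$, so that always $\kappa\ge1/\ell$. Fix a critical value $y$ attained with order $\ell$. The coefficient of $e^{i\xi y}\xi^{-1/\ell}$ is $\sum_ab_a\psi(u_a)$, summed over the points of order $\ell$ with $\varphi(u_a)=y$. Each $b_a$ has the form $\int\exp(\pm iCz^\ell)\,dz$ and so has positive real part. Thus $\kappa=1/\ell$ for $\psi=p$. If the coefficient vanished for all $\psi=H_jp$ with $j\ge1$, the functional $q\mapsto\sum_ab_ap(u_a)q(u_a)$ on polynomials would be a nonzero multiple of $\E q(u)$. This fails for $q=\prod_a(u-u_a)^2$. Hence $\kappa=1/\ell$ for some $H_{j_1}p$ with $j_1\ge1$, and (ii) follows from the asymptotics above.
\end{proof}

\begin{lem}\label{le:drift}
Under Assumption \ref{as}(i) there is $\theta_0>0$ such that, for $\theta\le\theta_0$, we have $\sd(s)>0$ on $(0,1]$ and $c_2(t(0))>0$. If $\varphi$ is not even, then also $\sd(0)>0$.
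\end{lem}

\begin{proof}
We have $\sd(1)=\sa(1)>0$. For $s<1$ let $\tau=\delta t(s)$, which is uniformly small when $\theta$ is small. The constants in this proof do not depend on $\theta$.

\emph{Step 1: $s$ near $1$.} Put $\sigma^2=(1-s)/2$, $Y=(u+v)/2$, $D=(u-v)/2$, $Z=D/\sigma$ and $\Psi=\Psi_\tau(F)$. The variables $Y$ and $D$ are independent, with variances $1-\sigma^2$ and $\sigma^2$. Differentiating their joint density gives
\[
4\sigma^2\partial_s\Lambda\ge\E[\Psi(1-Z^2)]-\frac{\sigma^2}{1-\sigma^2}\Lambda .
\]
To obtain $\sd>0$ on a fixed interval $(s_1,1)$, it suffices to show that for small $\sigma$ and $\theta$
\begin{equation}\label{eq:tilt}
\E[\Psi Z^2]\le(1-c)\Lambda .
\end{equation}

Let $\varphi$ be piecewise linear. The ratio $\tau/\sigma\le2t(s)$ is small, and $\Lambda\ge c\tau^2\Pp(|D|\le c\tau)\ge c\tau^3/\sigma$. If $u$ and $v$ lie in one piece and $\Psi\ne0$, then $|Z|\le C\tau/\sigma$. If a kink $u_a$ lies between them, then $Z^2$ times the joint density is at most $C\sigma^{-1}e^{-(u-u_a)^2/16\sigma^2}$. For each $u$, the set of $v$ with $\Psi\neq0$ has length at most $C\tau$, so these pairs contribute at most $C\tau^3$. Hence $\E[\Psi Z^2]\le C(\tau^2/\sigma^2+\sigma)\Lambda$, which gives \eqref{eq:tilt}.

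Now let $\varphi$ be a polynomial of degree at least two. As a polynomial in $Y$,
\[
F=\varphi(Y+D)-\varphi(Y-D)=\mathrm{const}\cdot D\prod_l\bigl(Y-r_l(D)\bigr).
\]
Let $y\in\mathbb C$ be a zero of $\varphi'$ of multiplicity $\ell-1$. Then $D^{-\ell}F(y+Dz,D)$ is a polynomial in $(z,D)$. At $D=0$ it is a nonzero multiple of $(z+1)^\ell-(z-1)^\ell$, whose $\ell-1$ roots are simple and lie on the imaginary axis. By the implicit function theorem, all roots are analytic near $D=0$, and
\[
r_l(D)=y_l+i\kappa_lD+O(D^2),\qquad \varphi'(y_l)=0,\quad\kappa_l\in\R .
\]
Call $l$ real if $y_l\in\R$ and $\kappa_l=0$. In that case $r_l(D)$ is real for real $D$, by uniqueness, and different real indices have different $y_l$. Choose smooth functions $\chi_l$ with disjoint compact supports and equal to one near these $y_l$. Define the vector field
\[
X=D\,\partial_D+b\,\partial_Y,\qquad b(Y,D)=\sum_{l\ \mathrm{real}}Dr_l'(D)\chi_l(Y).
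\]
The functions $b$, $Yb$ and $\partial_Yb$ are $O(D^2)$, and
\[
\frac{XF}{F}=1+\sum_l\operatorname{Re}\frac{b-Dr_l'}{Y-r_l}.
\]
For real $l$ the summand vanishes near $y_l$ and is $O(D^2)$ elsewhere. If $y_l\notin\R$, it is $O(|D|)$. In the remaining case the numerator is $-i\operatorname{Im}r_l+O(D^2)$ and $|Y-r_l|\ge c|D|$, so the summand is $(\operatorname{Im}r_l)^2/|Y-r_l|^2+O(|D|)$. Therefore $F\cdot XF\ge F^2/2$ for all $Y$ and all $|D|\le D_0$, with some $D_0>0$.

Take a smooth cutoff $\chi(D)\in[0,1]$ supported in $[-D_0,D_0]$, equal to one on $[-D_0/2,D_0/2]$, and with $D\chi'\le0$. Since $X\Psi=-F\cdot XF\,\one_{\{|F|\le\tau\}}$ almost everywhere, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\tfrac12\E\bigl[\chi F^2\one_{\{|F|\le\tau\}}\bigr]\le-\E[\chi X\Psi]\le\E\bigl[\chi\Psi(1-Z^2+CD^2)\bigr].
\end{equation}
On $|D|\ge D_0/2$, the joint density times $1+Z^2$ is at most $Ce^{-c/\sigma^2}e^{-(u^2+v^2)/4}$. Removing $\chi$ from the outer terms of \eqref{eq:ibp} therefore costs at most $Ce^{-c/\sigma^2}\bar c(2\tau)$.

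This cost is small compared with $\Lambda$. Indeed, the triangle kernel $T(y)=\frac\tau2(\tau-|y|)_+$ is positive definite and satisfies $T\le\Psi_\tau\le2T$. Its Mehler coefficients are nonnegative, so $\Lambda\ge c_0(\tau)/2\ge c\,\bar c(2\tau)$ by Lemma \ref{le:coef}(ii).

Finally, $\Pp(|F|\le\tau)=\theta\le\frac12$. Proposition \ref{pro}(v) with $\lambda=4$ gives $\Pp(|F|<c\tau)\le\theta/2$, so $\E[F^2\one_{\{|F|\le\tau\}}]\ge c\tau^2\theta\ge c\Lambda$. For small $\sigma$, \eqref{eq:ibp} now yields $c\Lambda\le\Lambda-(1-C\sigma^2)\E[\Psi Z^2]$, and \eqref{eq:tilt} follows.

\emph{Step 2: $0\le s\le s_1$.} By Lemma \ref{le:coef}(ii), $|c_j|\le Cc_{j_1}$ for all $j$ and small $\tau$. Choose $j_2\ge\max\{2,j_1\}$, independent of $\tau$, such that $\sum_{j>j_2}js^{j-1}|c_j|\le\frac12s^{j_1-1}c_{j_1}$ on $[0,s_1]$. For small $\tau$ the coefficients $c_1,\dots,c_{j_2}$ are nonnegative, so
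\[
\partial_s\Lambda\ge\tfrac12\sum_{j=1}^{j_2}js^{j-1}c_j\ge\tfrac12c_1(\tau)+s\,c_2(\tau).
\]
Lemma \ref{le:coef}(i) completes the proof.
\end{proof}

The iterates depend on all the rows, so we need estimates that are uniform in $x$. The second part of the next lemma is used in Section 3.

\begin{lem}\label{le:ulln}
Let Assumption \ref{as}(i) hold and fix $t_1,\eps>0$. Consider $N$ independent Gaussian rows, with $N/n$ at least a sufficiently large constant. With probability $1-o(1)$, we have $|\Pp_N\psi-\E\psi|\le\eps$ for
\[
\psi\in\bigl\{\one_{\{|f|\le t\}},\ f^2\one_{\{|f|\le t\}},\ W^2,\ Wa^Tz\bigr\},
\]
simultaneously for all $t\le t_1$ and all unit vectors $x,z$ with $s\in[-\frac12,1)$. If $\varphi$ is piecewise linear, then with probability $1-e^{-cn}$ the same bound holds for $\psi=\one_{\{|f|\ge t\}}$ and $\psi=f\varphi'(u)\zeta\one_{\{|f|\ge t\}}$, for all $t\le t_1$ and $|s|\le\frac12$.
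\end{lem}

\begin{proof}
Regard $x,e,z,t$ and $1/\delta$ as parameters. By Proposition \ref{pro}(i), the truncations $\psi\one_{\{|\psi|\le R\}}$ have subgraphs of VC dimension $O(n)$. By Proposition \ref{pro}(ii) and the bounded differences inequality, their averages are within $CR\sqrt{n/N}+\eps/4$ of their means, except with probability $e^{-c\eps^2N/R^2}$. The means of the tails $|\psi|\one_{\{|\psi|>R\}}$ tend to zero uniformly as $R\to\infty$. It remains to bound their averages, and we may assume $\|A\|^2\le4N$.

In the first case $|\psi|\le G(v)^2(1+|a^Tz|)$, and $\Pp_NG^{12}\le C$ with probability $1-o(1)$. H\"older's inequality gives $\Pp_N|\psi|^{3/2}\le C$, so the tail average is at most $CR^{-1/2}$.

In the second case $|\psi|\le C(1+u^2+\zeta^2)$, so at most $CN/R$ rows have $|\psi|>R$. By a union bound, with probability $1-e^{-cn}$ every submatrix with that many rows has squared norm at most $C(n+NR^{-1}\log R)$. The tail average is then at most $C(n/N+R^{-1}\log R)$. In both cases, choose first $R$ and then $N/n$ large.
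\end{proof}

For one iteration from a unit vector $x$, with threshold $\tau$, block $\mathcal I$ and direction $g$, put
\[
\hat\sa=\frac{\|F_{\mathcal I}(x)\|^2}{\alpha\delta^2},\qquad \hat g=\frac{g}{\alpha\delta},\qquad \hat\sd=-e^T\hat g,\qquad \hat h=\frac{\hat\sa}{\|\hat g\|^2}.
\]
The step is $-\gamma\delta\hat h\hat g$, which is orthogonal to $x$. The new correlation with $x_*$ is therefore
\begin{equation}\label{eq:snew}
s^+=\frac{s+\gamma\delta^2\hat h\hat\sd}{\sqrt{1+\gamma^2\delta^2\hat h\hat\sa}},\qquad \delta^2\hat\sd=-\frac{x_*^Tg}{\alpha}.
\end{equation}
For the rest of this section $m=\lceil Mn\rceil$ and $t_1=3\max_st(s)$.

\begin{lem}\label{le:step}
Let Assumption \ref{as} hold, let $\eps>0$, and let $M$ be sufficiently large. There is an event $\mathcal A$ of probability $1-o(1)$, depending only on $A$, on which the following holds. For each unit $x$ with $s\in[-\frac12,1)$ and each subspace $V$ of dimension at most $\sqrt n$, with probability at least $1-e^{-2\sqrt n}$ over the sample,
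\[
|\tau/\delta-t(s)|\le\eps,\qquad|\hat\sa-\sa(s)|\le\eps,\qquad\bigl|\|\hat g\|^2-\sd(s)^2-\sbb(s)/K\bigr|\le\eps,\qquad\|P_V(\hat g+\sd(s)e)\|\le\eps .
\]
\end{lem}

\begin{proof}
Let $\mathcal A$ be the event that the first part of Lemma \ref{le:ulln} holds for all $m$ rows with a small accuracy $\eps'$, and that
\[
\|A\|^2\le4m,\qquad\Pp_mG^{12}\le C,\qquad\max_i|v_i|\le\log n,\qquad\max_i\bigl|\|a_i\|^2/n-1\bigr|\le\eps'.
\]
Replace the sample by independent Bernoulli selectors $\xi_i$ of mean $\alpha/m$. They sum to $\alpha$ with probability at least $1/(m+1)$, so this costs at most a factor $m+1$ in failure probability.

Fix $t\le t_1$ and put $\hat g(t)=\alpha^{-1}\sum_i\xi_iW_iPa_i$. As a function of $\xi$ it has Lipschitz constant at most $(\log n)^C/\sqrt n$. Its mean $\bar g=\Pp_m[WPa]$ is within $\eps'$ of $-\sd\,e$, and
\[
\E_\xi\|\hat g(t)\|^2=\|\bar g\|^2+\frac{1-\alpha/m}{\alpha}\,\Pp_m\bigl[W^2\|Pa\|^2\bigr],\qquad
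\E_\xi\|P_V(\hat g(t)-\bar g)\|^2\le\frac{(\log n)^C\dim V}{n}.
\]
Here $\|Pa_i\|^2=\|a_i\|^2-u_i^2$, and $|u_i|\le C\log n$ when $W_i\ne0$. The first expression is thus $\sd^2+\sbb/K+O(\eps'+1/M)+o(1)$.

Apply Proposition \ref{pro}(iii) to the two norms and to the sample averages of $\one_{\{|f|\le t\}}$ and $f^2\one_{\{|f|\le t\}}$. Each is within $\eps'$ of its root mean square, except with probability $\exp(-n/(\log n)^C)$. At most $m+1$ values of $t$ give different sums, so this holds for all $t\le t_1$ together. The estimate for the indicators places $\tau/\delta$ near $t(s)$. The other claims follow from the uniform continuity of $\sa,\sbb,\sd$ in $(s,t)$.
\end{proof}

For even $\varphi$ this lemma is not enough. At a random start $\sd(s)$ has order $n^{-1/2}$, far below the constant error $\eps$. The next lemma bounds the error in the direction $x_*$ by what the iterates have already learned about $x_*$. Put $s_k=x_k^Tx_*$, $u^k=Ax_k$ and
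\[
V_k=\operatorname{span}\{x_0,\dots,x_k\},\qquad\rho_k=\|P_{V_k}x_*\|\ge|s_k|,\qquad\nu_k=\frac{(k+1)^4}{\sqrt n},\qquad w_\tau(u,v)=F\varphi'(u)\one_{\{|F|\le\tau\}}.
\]
The proof starts from the Gaussian conditioning technique of \cite{Bol14,BM11}, which was applied to message passing from a random start in \cite{LFW23}.

\begin{lem}\label{le:memory}
Let Assumption \ref{as} hold with $\varphi$ even, let $x_0$ be independent of $A$, and let $\eps,\eta>0$. If $M$ and then $n$ are sufficiently large, then with probability at least $1-\eta$,
\[
\Bigl|\frac1m\sum_{i=1}^mv_iw_\tau(u_i^k,v_i)-\E[v\,w_\tau(u,v)]\big|_{s=s_k}\Bigr|\le\eps(\rho_k+\nu_k)
\]
for all $\tau\le2t(0)$ and all $k\le\log^2n$ with $|s_k|\le\frac12$.
\end{lem}

\begin{proof}
Choose coordinates in which $x_*$ is the first basis vector, and write $A=[\,v\ \ B\,]$ and $x_k=(s_k,y_k)$. Generate $J_k$ as the indices of the $\alpha$ smallest among independent uniform labels $T^k_1,\dots,T^k_m$, so that $J_k=\{i:T_i^k\le T_*^k\}$. Define $w^k\in\R^m$ by $w_i^k=\one_{\{i\in J_k\}}w_{\tau_k}(u_i^k,v_i)$. Given $v$, $x_0$ and the labels, the algorithm uses $B$ only through the successive products $By_0,B^Tw^0,By_1,B^Tw^1,\dots$.

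Let $q_0,q_1,\dots$ and $o_0,o_1,\dots$ be the Gram--Schmidt vectors of $(y_k)$ and $(w^k)$, with a zero vector in case of linear dependence. Given the products revealed so far, the part of $B$ acting between the orthogonal complements of the vectors already used is still standard Gaussian. Complete each newly revealed part by independent Gaussian variables. This gives independent standard Gaussian vectors $z_l\in\R^m$ and $z_j'\in\R^{n-1}$, independent of $v$, $x_0$ and the labels, such that for $q_l\neq0$
\[
Bq_l=z_l+\sum_{j<l}o_j\bigl(q_l^Tz_j'-o_j^Tz_l\bigr).
\]
Moreover, $z_j'$ is independent of $q_0,\dots,q_j$, and $z_l$ is independent of $o_0,\dots,o_{l-1}$. With $y_{kl}=q_l^Ty_k$ and suitable scalars $r_{kj}$ we obtain
\begin{equation}\label{eq:rep}
u^k=U^k+\sum_{j<k}r_{kj}w^j,\qquad U^k=s_kv+\sum_{l\le k}y_{kl}z_l .
\end{equation}
Since $\sum_{l>j}y_{kl}q_l=y_k-\sum_{l\le j}y_{kl}q_l$,
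\[
\|u^k-U^k\|\le\bigl\|[z_0',\dots,z_k']\bigr\|+\Bigl(\sum_{l\le j\le k}(q_l^Tz_j')^2\Bigr)^{1/2}+\Bigl(\sum_{j<l\le k}(o_j^Tz_l)^2\Bigr)^{1/2}.
\]
Each sum has mean at most $(k+1)^2$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:onsager}
\|u^k-U^k\|\le3\sqrt n\qquad\text{for all }k\le\log^2n .
\end{equation}

Now regard all the scalars $s_j,y_{jl},r_{jl},\tau_j,T_*^j,\tau$ as free parameters, subject to $s_j^2+\sum_ly_{jl}^2=1$ and $\tau\le2t(0)$. Then \eqref{eq:rep} computes $u_i^k$ recursively from the data $(v_i,(z_{l,i},T_i^l)_{l\le k})$, which are i.i.d.\ in $i$. The numbers of parameters and of operations are both $O((k+1)^2)$. Apply Proposition \ref{pro}(i),(ii) to the two classes
\[
v\,w_\tau(u^k,v)\qquad\text{and}\qquad\min\{1,(u^k-U^k)^2\},
\]
which have envelope $G(v)^2$. By Markov's inequality, with probability at least $1-\eta/2$ their averages are within $C(k+1)^4/(\eta\sqrt m)$ of their means, for all $k$ and all parameters. For large $M$ this error is at most $\eps\nu_k$.

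It remains to evaluate the means, with the parameters frozen at their realized values. The pair $(U^k,v)$ is Gaussian with correlation $s_k$. So we must bound $\E[v\Delta]$, where $\Delta=w_\tau(u^k,v)-w_\tau(U^k,v)$. Because $\varphi$ is even, $\Delta$ is a function of $U^0,\dots,U^k$, $|v|$ and the labels. The covariance matrix of $(v,U^0,\dots,U^k)$ is the Gram matrix of $(x_*,x_0,\dots,x_k)$. Given $U^0,\dots,U^k$, the variable $v$ therefore has law $N(\bar v,1-\rho_k^2)$, where $\bar v\sim N(0,\rho_k^2)$. Given also $|v|$, its mean is $|v|\tanh(|v|\bar v/(1-\rho_k^2))$. For $\rho_k^2\le\frac12$ it follows that
\[
|\E[v\Delta]|\le2\,\E\bigl[v^2|\bar v||\Delta|\bigr]\le C\rho_k\|\Delta\|_{L^2}.
\]
For $\rho_k^2>\frac12$ the final bound is immediate from the Cauchy--Schwarz inequality.

By \eqref{eq:onsager} and the estimate for the second class, $\Pp(|u^k-U^k|>r)\le10/(Mr^2)$ for $r<1$. The function $w_\tau(\cdot,v)$ is piecewise polynomial with boundedly many pieces, so its supremum and total variation are at most $CG(v)$. Also $U^k$ has a bounded density given $v$. Splitting according to whether $|u^k-U^k|\le r$, we get
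\[
\E\Delta^2\le Cr+C(Mr^2)^{-1/2}.
\]
With $r=M^{-1/4}$ and $M$ large, $|\E[v\Delta]|\le\eps\rho_k$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{as} hold with $\theta\le\theta_0(\varphi)$, and let $\eta\in(0,1)$. There is $\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$ there are constants $M_0$, $C$ and $c\in(0,1)$ with the following property. Let $m=\lceil Mn\rceil$ with $M\ge M_0$, let $n$ be sufficiently large, and let $x_0$ be uniform on the unit sphere and independent of $A$. Then, with probability at least $1-\eta$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:main}
\operatorname{dist}(x_k,X_*)\le n^C(1-c)^k\qquad\text{for all }k\le e^{\sqrt n}.
\end{equation}
\end{thm}

\begin{proof}
It suffices to bound the failure probability by $7\eta$. By a union bound, we may use Lemma \ref{le:step} at every iteration $k\le e^{\sqrt n}$. We take $V=V_k+\R x_*$ for $k\le\log^2n$ and $V=\R e$ afterwards. The quantities $\hat\sa$ and $\hat h$ then lie between positive constants that depend only on $\varphi,\theta,K$. An iterate in $X_*$ stays there.

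\emph{Step 1: contraction.} If $\varphi$ is even, the odd coefficients in \eqref{eq:mehler} vanish, so
\begin{equation}\label{eq:linear}
\partial_s\Lambda(s,\tau)=\bigl(2c_2(t_0)+o(1)\bigr)s\qquad\text{as }(s,\tau)\to(0,t_0),\quad t_0=t(0).
\end{equation}
In this case let $S=[\bar s,1]$, with $\bar s>0$ to be chosen later. If $\varphi$ is not even, let $S=[-\bar s,1]$, with $\bar s$ so small that $\sd>0$ on $S$. By Lemma \ref{le:drift}, $\min_S\sd>0$ and $\sd(s)\ge c|s|$ on $S$. In the even case $c$ does not depend on $\bar s$.

For large $M$ we have $\hat\sd\ge\sd(s)/2$ on $S$. Take $\gamma_0$ so small that $\gamma^2\hat h\hat\sa\le1$ and $\gamma\hat\sa|s|\le\sd(s)/4$ on $S$. Then \eqref{eq:snew} gives
\[
s^+-s\ge\tfrac12\gamma\delta^2\hat h\bigl(\hat\sd-\gamma\hat\sa|s|\bigr)\ge\tfrac18\gamma\delta^2\hat h\,\sd(s)\ge c(1-s),\qquad s\in S .
\]
Thus $\|x_k-x_*\|^2=2(1-s_k)$ decays geometrically once $s_k\in S$. If $\varphi$ is not even, then $s_0\in S$ with probability $1-o(1)$, and we are done. If $\varphi$ is even, we may replace $x_*$ by $-x_*$. It then remains to show that $|s_k|>\bar s$ for some $k\le C\log n$.

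\emph{Step 2: the recursion for $|s_k|\le\bar s$.} Let $\psi_i(\tau)=(v_i-s_ku_i^k)w_\tau(u_i^k,v_i)$, and write
\[
\frac{x_*^Tg_k}{\alpha}=\Pp_m\psi(\tau_k)+\frac{N_k(\tau_k)}{\sqrt n},\qquad N_k(\tau)=\sqrt n\Bigl(\frac1\alpha\sum_{i\in J_k}\psi_i(\tau)-\Pp_m\psi(\tau)\Bigr).
\]
Condition on $A\in\mathcal A$ and on the past. Then $N_k:=N_k(t_0)$ has mean zero and variance at most $C$, where $C$ does not depend on $M$ or $\gamma$. So with probability at least $1-\eta$ we have $|N_k|\le C\eta^{-1/2}(k+1)$ for all $k$.

When the rows are ordered by $|F_i(x_k)|$, the process $N_k(\tau)$ consists of centered partial sums. Proposition \ref{pro}(iv), symmetrization and Doob's inequality give
\[
\E\sup_{|\tau-t_0|\le\eps'}|N_k(\tau)-N_k|^2\le C\,\Pp_m\bigl[G^4\one_{\{||F|-t_0|\le\eps'\}}\bigr].
\]
By the Cauchy--Schwarz inequality and Lemma \ref{le:ulln}, the right side is arbitrarily small for $|s_k|\le\frac12$, if $\eps'$ is small and $M$ is large. Given $\eps>0$, we can thus ensure that with probability at least $1-\eta$ this supremum is at most $\eps^2(k+1)^2$ for all such $k$. For small $\bar s$ and large $M$, Lemma \ref{le:step} gives $|\tau_k-t_0|\le\eps'$.

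To evaluate $\Pp_m\psi(\tau_k)$, use Lemma \ref{le:memory} for the term $vw_\tau$ and Lemma \ref{le:ulln} for the term $s_kuw_\tau$. Since $\E[(v-su)w_\tau]=-\delta^2\partial_s\Lambda$, \eqref{eq:linear} yields
\begin{equation}\label{eq:signal}
\frac{x_*^Tg_k}{\alpha}=-2c_2(t_0)s_k+\frac{N_k}{\sqrt n}+O(\eps)(\rho_k+\nu_k).
\end{equation}
Lemma \ref{le:step} also gives $\hat\sa=\sa(0)+O(\eps)$ and $\hat h=h+O(\eps)$, where $h=K\sa(0)/\sbb(0)$. In the same way $\|P_{V_k}\hat g\|=O(\eps)$ and $\|(I-P_{V_k})\hat g\|\ge c$. As $V_{k+1}=V_k+\R g_k$,
\[
\rho_{k+1}\le\rho_k+\frac{|x_*^Tg_k|+\rho_k\|P_{V_k}g_k\|}{\|(I-P_{V_k})g_k\|}.
\]
Define $\lambda$ and $\mu$ by
\[
1+\lambda=\frac{1+2\gamma hc_2(t_0)}{\sqrt{1+\gamma^2h\,\sa(0)}},\qquad\mu=\frac{\gamma h}{\sqrt{1+\gamma^2h\,\sa(0)}}.
\]
For small $\gamma_0$ we have $c\gamma\le\lambda\le1$. We now insert \eqref{eq:signal} into \eqref{eq:snew} and into the bound for $\rho_{k+1}$, and rename $\eps$. The conclusion is as follows. There is $C_1\ge1$ such that, for every $\eps\in(0,1)$, a small $\bar s$ and a large $M$ give
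\begin{align}
\bigl|s_{k+1}-(1+\lambda)s_k+\mu N_k/\sqrt n\bigr|&\le\eps(\rho_k+\nu_k),\qquad \mu|N_k|/\sqrt n\le C_1\nu_k,\label{eq:R1}\\
\rho_{k+1}&\le(1+\eps)\rho_k+C_1(|s_k|+\nu_k)\label{eq:R2}
\end{align}
for all $k\le\log^2n$ with $|s_k|\le\bar s$, with probability at least $1-3\eta-o(1)$.

\emph{Step 3: growth.} Choose $k_0$, independent of $n$ and $\eps$, such that
\begin{equation}\label{eq:k0}
(C_1+1)(k+1)^4\le\frac{\lambda\eta}{16}(1+\lambda/2)^k\qquad\text{for all }k\ge k_0 .
\end{equation}
With probability at least $1-2\eta$ we have $\eta\le\sqrt n|s_0|\le1/\eta$. The martingale sum $\mu\sum_{j<k_0}(1+\lambda)^{-j-1}N_j$ has variance at most $C\mu^2/\lambda\le C\gamma$. For small $\gamma_0$ its modulus is therefore at most $\eta/2$, with probability at least $1-\eta$.

By \eqref{eq:R2} and $|s_k|\le\rho_k$, we have $\rho_k\le C_2/\sqrt n$ for $k\le k_0$, with $C_2$ independent of $\eps$. Put $L=\max\{4C_2/\eta,\,8C_1/\lambda\}$. Fix $\eps\le\lambda/(4L)$ so small that $\eps\sum_{j<k_0}(C_2+(j+1)^4)\le\eta/4$. This determines $\bar s$ and then $M_0$. Summing \eqref{eq:R1} shows that
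\begin{equation}\label{eq:cone}
|s_k|\ge\frac{\eta}{4\sqrt n}(1+\lambda/2)^k,\qquad\rho_k\le L|s_k|
\end{equation}
for $k=k_0$. Suppose that \eqref{eq:cone} holds for some $k\in[k_0,\log^2n]$ with $|s_k|\le\bar s$. By \eqref{eq:k0}, $(C_1+1)\nu_k\le\lambda|s_k|/4$. Hence \eqref{eq:R1} and \eqref{eq:R2} give
\[
|s_{k+1}|\ge(1+\lambda/2)|s_k|,\qquad\rho_{k+1}\le\bigl((1+\eps)L+2C_1\bigr)|s_k|\le L|s_{k+1}| .
\]
So \eqref{eq:cone} persists until $|s_k|>\bar s$, which must happen within $C\log n$ steps. Step 1 then gives \eqref{eq:main}.
\end{proof}

An iteration costs $O(\alpha n)=O(n^2)$ operations. By Theorem \ref{thm:main}, any accuracy $\eps\ge e^{-n}$ is thus reached in $O(n^2\log(n/\eps))$ operations, which is the cost of reading $A$ a logarithmic number of times. Random sampling plays a definite role in the proof. It produces the term $\sbb/K$ in Lemma \ref{le:step}, which bounds the step length and keeps each new direction away from the span of the earlier iterates.

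\section{Comparison with the RGFBK method}

We now return to the greedy rule of \cite{DW25}. In Algorithm \ref{alg}, let $\tau_k$ be the $\beta$th largest sampled residual and put $\mathcal I_k=\{i\in J_k:|F_i(x_k)|\ge\tau_k\}$. Let $t^+(s)$ be the $(1-\theta)$-quantile of $|f|$, and let $\varphi_j=\E[H_j(u)\varphi(u)]$. Subtracting the discarded equations from the whole sample, we find the counterpart of $\sd$:
\begin{equation}\label{eq:dplus}
\sd^+(s)=-\E\bigl[f\varphi'(u)\zeta\one_{\{|f|\ge t^+(s)\}}\bigr]=\sum_{j\ge1}js^{j-1}\bigl(\varphi_j^2-c_j(\delta t^+(s))\bigr).
\end{equation}
The coefficients that drive RLFBK thus enter RGFBK with the opposite sign. If $\varphi$ is even and $\varphi_2=0$, the sign near $s=0$ is decided by $c_2(t^+(0))$. By Lemma \ref{le:coef}, this number is positive for every such link when $\theta$ is close to one. For the following link it is positive for all $\theta$.

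\begin{exm}\label{ex}
The W-shaped link
\[
\varphi(u)=(R-|u|)_++S\,(|u|-R)_+,\qquad S=e^{R^2/2}-1,
\]
where $R$ is a sufficiently large absolute constant.
\end{exm}

\begin{lem}\label{le:example}
For the link of Example \ref{ex}, $\varphi_2=0$ and $c_2(\tau)>0$ for every $\tau>0$.
\end{lem}

\begin{proof}
Let $q(u)=up(u)$ and $\mu=p(0)-p(R)=Sp(R)$. Define two log-concave probability densities on $y>0$, and their scaled difference, by
\[
\pi_1(y)=\frac{q(R+y/S)}{\mu},\qquad\pi_2(y)=\frac{q(R-y)}{\mu}\one_{\{y<R\}},\qquad\Omega=\mu(\pi_1-\pi_2).
\]
Extended by zero, $\Omega$ is Lipschitz on $\R$. Since $q'=-\sqrt2H_2p$, we have $\int_{\{\varphi>y\}}H_2p=\sqrt2\,\Omega(y)$. Hence $\varphi_2=\sqrt2\int\Omega=0$.

Let $\pi_{ab}$ be the density of the distance between independent points with densities $\pi_a$ and $\pi_b$. Two integrations by parts give
\[
\frac{c_2(\tau)}2=\iint\Psi_\tau(y-y')\Omega'(y)\Omega'(y')\,dy\,dy'=\mu^2(E_{11}+E_{22}-2E_{12}),\qquad E_{ab}(\tau)=\int_0^\tau\pi_{ab}-\tau\pi_{ab}(\tau).
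\]
By log-concavity, $\pi_{11}$ and $\pi_{22}$ are nonincreasing, so $E_{11}$ and $E_{22}$ are nonnegative and nondecreasing. Let $E_\infty$ be the corresponding function for two points with density $q/p(0)$ on $(0,\infty)$. It is positive for all $\tau>0$, because the autocorrelation of this density has a strict maximum at zero.

First let $\tau\le1$. As $R\to\infty$, $\Omega'(R-\cdot)$ tends to $q'\one_{(0,\infty)}$ in $L^2$. Since $\|\Psi_\tau\|_{L^1}=2\tau^3/3$, the ratio $c_2(\tau)/(2\tau^3)$ tends to $p(0)^2E_\infty(\tau)/\tau^3$ uniformly in $\tau$. This limit is continuous and positive on $(0,1]$, and it tends to $\frac23\int_0^\infty q'^2>0$ at zero. So $c_2>0$ on $(0,1]$ for large $R$.

Next let $1\le\tau\le R$. Then $E_{22}(\tau)\ge E_{22}(1)\to E_\infty(1)>0$, whereas $E_{12}(\tau)\le2R\sup\pi_1\to0$. Again $c_2>0$ for large $R$.

Finally let $\tau\ge R$. Then $E_{22}=1$, so
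\[
E_{11}+E_{22}-2E_{12}=\int_\tau^\infty(2\pi_{12}-\pi_{11})+\tau(2\pi_{12}-\pi_{11})(\tau).
\]
Since $(\log q)''=-1-u^{-2}$ and $S\ge1$, the function $\log(\pi_2/\pi_1)$ is strictly concave on $(0,R)$, and it vanishes at $0$. So $\pi_2-\pi_1$, which has integral zero, is first positive and then negative. As $\pi_1$ is strictly decreasing,
\[
2\pi_{12}(t)-\pi_{11}(t)\ge2\int_0^\infty(\pi_2-\pi_1)(y)\,\pi_1(y+t)\,dy>0\qquad\text{for all }t>0 .
\]
Hence $c_2(\tau)>0$ in this range as well.
\end{proof}

\begin{thm}\label{thm:trap}
Let Assumption \ref{as} hold with an even piecewise linear link such that $\varphi_2=0$ and $c_2(t^+(0))>0$. In particular, $\varphi$ may be the link of Example \ref{ex}, with any $\theta\in(0,1)$. For every $\eps>0$ there is $K_0$, and for every $K\ge K_0$ there are $\gamma_1,c>0$, such that the following holds for large $n$. If $m\ge2\alpha$, $0<\gamma\le\gamma_1$ and $x_0$ is uniform on the unit sphere, then with probability at least $1-e^{-cn}$ the normalized RGFBK iterates satisfy
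\[
|x_k^Tx_*|\le\eps\qquad\text{for all }k\le e^{cn}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:dplus}, $\sd^+(s)=-(2c_2(t^+(0))+o(1))s$ as $s\to0$. We may decrease $\eps$ so that $\eps\le\frac12$ and $s\,\sd^+(s)<0$ for $0<|s|\le\eps$. With probability $1-e^{-cn}$ we have $|s_0|\le\eps$. It suffices to show that for each $k$ the event $\{|s_k|\le\eps<|s_{k+1}|\}$ has probability at most $e^{-cn}$. All estimates below hold outside events of that order.

Since $J_k$ is independent of $A$, the sampled rows are independent Gaussian vectors. Lemma \ref{le:ulln} applies to them when $K$ is large, and it is uniform in $x$. Hence $\tau_k/\delta$ is close to $t^+(s_k)$, and $-x_*^Tg_k/(\alpha\delta^2)$ is close to $\sd^+(s_k)$. In particular $\tau_k/\delta\le t_1:=1+\max_{|s|\le1/2}t^+(s)$. Also, if $\eps/2\le|s_k|\le\eps$, the component of the step along $x_*$ has the sign opposite to that of $s_k$. Normalization can only decrease $|s|$. So $|s_{k+1}|\le\eps$ whenever $|s_k|\le\eps$ and the step has length at most $\eps/2$.

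The step length is $\gamma\|F_{\mathcal I_k}\|^2/\|g_k\|$, and $\|F_{\mathcal I_k}\|^2\le C\|A_{J_k}\|^2\le C\alpha$. It remains to prove $\|g_k\|\ge cn$, with $c$ independent of $m$ and $\gamma$.

Generate $J_k$ by drawing $\alpha$ disjoint ordered pairs of indices and choosing one member of each pair by a fair coin. By Lemma \ref{le:ulln}, at least $c\alpha$ first members have $|f_i|\ge t_1$. The $2\alpha$ rows satisfy $\sum_iu_i^2\le8\alpha$, so at least half of these pairs have $|u_i|\le C$ for both members. Fix a set $\mathcal S$ of $\lfloor\kappa n\rfloor$ such pairs. If $\kappa=\kappa(K)$ is small, a union bound shows that any $2\lfloor\kappa n\rfloor$ of the $2\alpha$ rows have smallest singular value at least $\sqrt n/2$. For coefficient vectors $b$ supported on the rows of $\mathcal S$, and small $\kappa$, it follows that
\[
\Bigl\|\sum_ib_iPa_i\Bigr\|\ge\Bigl(\frac{\sqrt n}2-C\sqrt{2\kappa n}\Bigr)\|b\|\ge\frac{\sqrt n}4\|b\| .
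\]

Condition on everything except the coins of $\mathcal S$. For $t\le t_1$ let
\[
g(t)=\sum_{i\in J_k}F_i\varphi'(u_i)\one_{\{|f_i|\ge t\}}Pa_i .
\]
A first member in $\mathcal S$ has a coefficient of modulus at least $c$ when it is chosen. So two outcomes that differ in more than $|\mathcal S|/4$ coins give vectors $g(t)$ at distance at least $c'n$, for some $c'>0$. The outcomes with $\|g(t)\|<c'n/2$ therefore lie in one Hamming ball of radius $|\mathcal S|/4$, which has probability at most $e^{-|\mathcal S|/8}$. At most $2\alpha+1$ values of $t$ give different sums, and $g_k$ is one of these sums. A union bound completes the proof.
\end{proof}

The two theorems can be applied together. Take the link of Example \ref{ex}, and choose in turn $\theta\le\theta_0$, $K\ge K_0$, $\gamma\le\min\{\gamma_0,\gamma_1\}$ and $M\ge\max\{M_0,3K\}$. Run both methods on the same system, from the same random start, with the same $\alpha$, $\beta$ and $\gamma$. With probability at least $1-\eta-o(1)$, RLFBK reaches any fixed accuracy in $O(\log n)$ iterations, while RGFBK is still almost orthogonal to the solution after $e^{cn}$ iterations.

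\section{Concluding remarks}

We have shown that the direction of the selection rule can decide whether a pseudoinverse-free block Kaczmarz method finds the solution of a nonlinear system. On Gaussian ridge systems with a polynomial or piecewise linear link as in Assumption \ref{as}, keeping the smallest sampled residuals succeeds from a random start with a linear number of equations. Keeping the largest can fail for exponential time. Both results are asymptotic in $n$, use Gaussian rows and a known solution norm, and require a small relaxation parameter. The constants are not explicit. In particular, Theorem \ref{thm:trap} does not cover the value $\gamma=1.2$ used in the experiments of \cite{DW25}. Large relaxation parameters, non-Gaussian rows, and rules that pass from small to large residuals as the solution is approached remain to be studied.

\end{document}
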